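# CAUSAL ABSTRACTION BY SPLITTING CLUSTERS: A SHARP TRADE-OFF BETWEEN SIZE AND ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partition of the variables of a linear structural causal model (SCM) need not support an accurate causal abstraction. It can be repaired by merging clusters, but this loses the macro-variables one started with. We ask what it costs to repair it by *splitting* clusters. For stable non-negative models and aggregation weights of comparable magnitude, the answer is a staircase. Take a random partition of a large model into $q$ clusters and allow $q^R$ clusters after splitting, with $R>1$ not an integer. As $q$ grows, the optimal collinearity loss approaches the least normalized squared edge weight whose removal leaves every variable with at most $\lfloor R\rfloor$ descendants. No partition is asymptotically harder, and the same quantity determines the squared worst-case interventional error up to constant factors. We deduce a necessary and sufficient graphical condition for repairs whose size is independent of the model's. We also show that splitting can always remove half of the loss of a random partition, and that one half is optimal even for acyclic models of bounded degree. Finally, in random graphs with feedback, accurate positively weighted abstractions of intermediate granularity disappear at mean out-degree one.

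## 1 INTRODUCTION

A causal abstraction (CA) replaces a large causal model by a smaller one that answers interventional questions consistently with it (Rubenstein et al., 2017; Beckers & Halpern, 2019). For linear SCMs, a constructive abstraction groups the variables into clusters and takes one weighted sum per cluster. Anonymous (2026) gives graphical conditions, called All-In and One-Child, under which a partition with an acyclic cluster graph supports an exact abstraction. That work enforces the conditions by merging clusters, and reports that one cluster often absorbs much of the graph.

Suppose instead that the clusters matter. An economist has sorted $p$ firms into $q$ industries and wants a high-level model from which every industry total can still be read. Industries may then be subdivided but not merged. *How many sub-industries does an accurate abstraction need, and must their number grow with $p$?*

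Table 1 illustrates the answer for a circular supply chain with randomly assigned industries. Cut the chain into stretches of $D$ firms, and classify each firm by the industries met between it and the end of its stretch. This uses about $q^D$ clusters and ignores one link in $D$. We prove that no classification does appreciably better until the budget reaches the order of $q^{D+1}$, and that the same phenomenon occurs on every graph.

| Budget of $q^R$ clusters | $1<R<2$ | $2<R<3$ | $3<R<4$ | $D<R<D+1$ |
|---|---|---|---|---|
| Limiting optimal loss | $a^2$ | $a^2/2$ | $a^2/3$ | $a^2/D$ |

Table 1: The trade-off on a long directed ring with edge weight $a$ (Appendix B.1).

Our contributions are:

1. We determine the trade-off between the size and the error of a refinement, with matching bounds for each individual model (Theorem 3). For bounded-degree graphs, this characterizes when the size can be independent of $p$ (Corollary 4).
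2. We give a splitting algorithm that accounts for half of the squared edge weight of any stable model, with a number of clusters independent of $p$. For some acyclic models, even $p/\ln p$ clusters cannot do appreciably better (Theorem 6).
3. We find a sharp threshold in random graphs. Above it, every accurate abstraction with comparable positive weights has a giant cluster or linearly many clusters, however its partition was chosen (Theorem 7).

Section 2 recalls the error measures, and Section 3 establishes the trade-off. Section 4 presents the algorithm, and Section 5 treats random graphs.

### 1.1 Related Work

Massidda et al. (2024) characterize exact linear abstractions of acyclic models. Anonymous (2026) extends the characterization to non-negative models with feedback and introduces the two error measures studied here. Zhu et al. (2024) and Saulus et al. (2026) learn abstractions without a given high-level model. Massidda et al. (2026) also start from prescribed macro-variables, but add new ones built from unassigned variables to obtain an exact, causally sufficient model. To our knowledge, no earlier work determines how many macro-variables a given accuracy requires.

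Exact aggregation of a matrix is classical in input-output economics (Hatanaka, 1952) and for Markov chains (Kemeny & Snell, 1960). The coarsest exact refinement is computed by colour refinement (Grohe et al., 2014), which Squillace et al. (2024) run with a tolerance. Neglecting weak links before aggregating goes back to Simon & Ando (1961). For dense graphs, Garbe & Hladký (2024) prove a tower-type worst-case lower bound for a related notion of approximately equitable partition. Our bounds concern interventional error and match model by model.

Deleting edges to destroy long paths was studied by Valiant (1977) and Schnitger (1983). Csóka & Grabowski (2022) call acyclic graph sequences *hypershallow* when this is cheap, and our graphical condition is theirs with cycles allowed. Classifying nodes by the isomorphism types of small pieces is familiar from property testing (Newman & Sohler, 2013). The main new step here is the converse: a good refinement of a random partition must conceal a cheap edge deletion. Further borrowed techniques are credited where they are used.

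## 2 BACKGROUND

**Notation.** We identify variables with nodes $1,\dots,p$, and count each node among its own descendants. Inequalities and absolute values of matrices are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A partition $\pi$ has clusters $\pi(1),\dots,\pi(k)$, and $\bar r$ is the index of the cluster containing $r$.

**Definition 1 (Linear SCM).** A linear SCM is a system $X=A^TX+U$. Its graph $\mathcal G$ has an edge $r\to v$ when $a_{rv}\ne0$, and its total effect matrix is $E=(I-A)^{-1}$. Under a hard intervention on a set $V$, this matrix becomes $E_{do(V)}=(I-A(I-F_V))^{-1}$, where $F_V$ is the coordinate projection onto $V$.

A partition $\pi$ and aggregation weights $t\in\mathbb R^p$ define $T\in\mathbb R^{p\times k}$, with $T_{r\bar r}=t_r$ and all other entries zero. The macro-variables are $T^TX$.

A *high-level model* is a pair $(\tilde A,S)$. Here $\tilde A\in\mathbb R^{k\times k}$ is a weight matrix, possibly with self-loops, for which every $\tilde E_{do(\Theta)}$ exists. The exogenous map $S\in\mathbb R^{p\times k}$ vanishes outside the positions $(r,\bar r)$. By Anonymous (2026, Lemma 4), the two levels agree under interventions on the clusters in $\Theta$ exactly when the following matrix is zero:

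$$\Gamma_\Theta=E_{do(\pi(\Theta))}T-\big(S+(T-S)\tilde F_\Theta\big)\tilde E_{do(\Theta)} .$$

**Definition 2 (Error measures).** Let $u$ be a standard Gaussian vector. The *Relative Abstraction Error* and the *collinearity loss* of $T$ are

$$\mathrm{RAE}(T)=\inf_{\tilde A,S}\ \max_{\Theta\subseteq\{1,\dots,k\}}\frac{\mathbb E\|u^T\Gamma_\Theta\|}{\mathbb E\|u^TE_{do(\pi(\Theta))}T\|},$$

$$J(T)=\frac1{\|t\|^2}\sum_{i\ne j}\min_{\lambda\in\mathbb R}\big\|A_{ij}(I-A_{jj})^{-1}t_{\pi(j)}-\lambda\, t_{\pi(i)}\big\|^2,$$

where $A_{ij}$ is the block of $A$ with rows $\pi(i)$ and columns $\pi(j)$.

The first is Definition 7 of Anonymous (2026), optimized over the high-level model. The second is that paper's training objective (its Equation 5), summed over distinct clusters and normalized. We keep all columns of $T$ on a common scale instead of giving each unit norm, so that splitting a cluster splits its total into subtotals.

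## 3 REFINING LINEAR ABSTRACTIONS

This section reduces the question of the introduction to a problem of deleting edges. All proofs are in Appendix A.

### 3.1 Problem Setup

**Definition 3.** A model is *$K$-stable* if $A\ge0$ has zero diagonal, $\rho(A)<1$ and $\|E\|\le K$. Aggregation weights are *$B$-balanced* if $1\le|t_r|\le B$ for all $r$.

Stability allows cycles and unbounded degrees. If all row and column sums of $A$ are at most $1/2$, one can take $K=2$. Balance includes plain sums and allows either sign. It prevents an abstraction from nearly discarding most variables, which can make RAE vanish for trivial reasons (Appendix B.2).

A *refinement* of $\pi_0$ is a partition whose clusters each lie inside a cluster of $\pi_0$. A *random $q$-partition* gives each node one of $q$ labels, independently and uniformly.

**Definition 4 (Pruning cost).** The *cost* of an edge $r\to v$ is $a_{rv}^2t_v^2/\|t\|^2$. The *pruning cost* $\delta_D=\delta_D(A,t)$ is the least total cost of a set of edges whose deletion leaves every node with at most $D$ descendants.

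Thus $\delta_1$ is the cost of all edges, and $\delta_1\ge\delta_2\ge\dots\ge\delta_p=0$.

### 3.2 A Quantitative Characterization

We first show that accuracy forces a weak form of the One-Child condition. An *$L$-list system* gives each cluster $i$ a set $\Lambda(i)$ of at most $L$ clusters. A pair or edge $r\to v$ is *listed* if $\bar v\in\Lambda(\bar r)$. To control cancellation between signed weights, define the *overlap*

$$\mathrm{ov}(\pi)=\frac1p\sum_r\ \sum_{v\ne w,\ \bar v=\bar w}E_{rv}E_{rw}.$$

**Lemma 1 (Few children).** *Let the model be $K$-stable and $t$ be $B$-balanced. Let $\mathrm{err}$ denote either $J(T)$ or $3K^2\,\mathrm{RAE}(T)^2$. For every integer $L\ge1$ there is an $(L+1)$-list system whose unlisted edges have total cost at most*

$$\mathrm{err}+3B^2K^2/\sqrt L+B^2\,\mathrm{ov}(\pi).$$

*The last term can be omitted if $t>0$.*

The cluster of a node therefore predicts, up to a few choices per node, the original labels of its descendants along listed edges. Random labels cannot be predicted unless there are enough clusters to store them.

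**Lemma 2.** *For all $\Delta,L\ge1$ and $\theta\in(0,1)$ there is $C\ge1$ with the following property. Fix a directed graph on $p\ge2$ nodes with out-degrees at most $\Delta$, and integers $q\le p$ and $D\ge1$. With probability at least $1-\theta$, a random $q$-partition satisfies the following. For every refinement with at most $\min\{(q/C)^{D+1},\,p/\ln p\}$ clusters and every $L$-list system on it, one can remove at most $\theta p$ nodes from the subgraph of listed edges so that each remaining node has at most $D$ descendants.*

Together with the construction of Section 4, these lemmas give our main result.

**Theorem 3 (Staircase).** *For all $K,B\ge1$ and $\varepsilon\in(0,1)$ there is $C$ such that the following holds for every $K$-stable model and all integers $q,D\ge1$.*

*(a) For every $B$-balanced $t$, every partition with at most $q$ clusters has a refinement with at most $(2D)^{CD}q^D$ clusters for which*

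$$J\le\delta_D+\varepsilon\qquad\text{and}\qquad \mathrm{RAE}^2\le3B^2K^6(\delta_D+\varepsilon).$$

*(b) Let $C\le q\le p$. With probability at least $1-\varepsilon$ over a random $q$-partition, every refinement with at most $\min\{(q/C)^{D+1},\,p/\ln p\}$ clusters and every $B$-balanced $t$ satisfy*

$$J\ge\delta_D-\varepsilon\qquad\text{and}\qquad \mathrm{RAE}^2\ge(\delta_D-\varepsilon)/(3K^2).$$

To see the staircase, fix $K$, $B$ and a non-integer $R>1$. Let $q\to\infty$ with $q^R\le p/\ln p$, along any sequence of stable models and balanced weights. For a random $q$-partition,

$$\min_{\text{refinements with at most }q^R\text{ clusters}}J\;=\;\delta_{\lfloor R\rfloor}+o(1)\quad\text{in probability}.$$

Part (a) shows that no partition is asymptotically harder. The RAE bound in (a) covers all $2^k$ sets of intervened clusters. The bound in (b) applies to every high-level model, including those with negative weights or feedback.

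### 3.3 A Necessary and Sufficient Graphical Condition

**The Short-Paths condition:** A family of graphs satisfies this condition if for every $\theta>0$ there is $\ell$ such that each $p$-node member has a set of at most $\theta p$ edges meeting every directed path on $\ell$ nodes.

**Corollary 4.** *For a family of loopless directed graphs with bounded in- and out-degrees, the following are equivalent.*

*(i) The family satisfies the Short-Paths condition.*

*(ii) For all $\alpha>0$ and all $q,K,B$ there is $k$ such that, for every $K$-stable model with graph in the family and every $B$-balanced $t$, each partition with at most $q$ clusters has a refinement with at most $k$ clusters and $\mathrm{RAE}\le\alpha$.*

Bounded-degree networks whose edges run from each layer to the next satisfy the condition, whatever their depth and width. Delete the edges leaving every $\ell$-th layer, choosing the cheapest of the $\ell$ offsets. Acyclicity alone is not enough, as Theorem 6 shows.

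## 4 LEARNING REFINEMENTS

A refinement can be found in two steps: choose a subgraph $H$ of edges to keep, then compute the partition from $H$.

### 4.1 Learning $\pi$

**Prune-and-Split.** The inputs are $A$, $t$, a partition $\pi_0$, a spanning subgraph $H$ of $\mathcal G$ and a precision $\eta\in(0,1)$.

1. Split the clusters of $\pi_0$ according to a random $\lceil1/\eta\rceil$-partition.
2. For each edge of $H$, round $a_{rv}t_v/t_r$ towards zero to a multiple $b_{rv}$ of $\eta$. Set $b_{rv}=0$ for all other pairs.
3. Run colour refinement. That is, repeatedly split each cluster according to the vectors $\big(\sum_{v\in\pi(j)}b_{rv}\big)_j$ of its nodes $r$, until no cluster splits.
4. Return $\pi$, $S=T$ and $\tilde a_{ij}=\sum_{v\in\pi(j)}b_{rv}$, where $r$ is any node of $\pi(i)$.

Step 3 takes at most $p$ rounds, so the procedure runs in polynomial time.

**Proposition 5.** *For all $K,B,\varepsilon$ there are $\eta$ and $C$ such that the following holds for $K$-stable models and $B$-balanced weights. Suppose $\pi_0$ has at most $q$ clusters, every node has at most $D$ descendants in $H$, and the edges outside $H$ have total cost $\delta$. Then Prune-and-Split returns at most $(2D)^{CD}q^D$ clusters. With probability at least $1/2$, it achieves $J\le\delta+\varepsilon$ and $\mathrm{RAE}^2\le3B^2K^6(\delta+\varepsilon)$.*

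### 4.2 Learning $H$

**Random Levels.** Give each node an independent uniform level in $\{1,\dots,m\}$. Keep an edge if its weight reaches a small threshold and its head has a higher level than its tail.

By Theorem 3(b), an unsplit random partition with $C^2\le q\le p/\ln p$ typically has loss at least $\delta_1-\varepsilon$. Random Levels halves this value, and no method has a better universal guarantee.

**Theorem 6 (One half).**

*(a) For all $K,B,\varepsilon$ there is $C$ such that, for $K$-stable models and $B$-balanced weights, every partition with at most $q$ clusters has a refinement with at most $(2q)^C$ clusters and $J\le\delta_1/2+\varepsilon$.*

*(b) For every $\theta\in(0,1/2)$ there are $d$, $q$ and arbitrarily large acyclic $2$-stable models of degree at most $d$ with the following property. For $t=\mathbf 1$ we have $\delta_1\ge1/(4d^2)$, and there is a partition with at most $q$ clusters all of whose refinements with at most $p/\ln p$ clusters have $J\ge(1/2-\theta)\delta_1$.*

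Random levels and the constant $1/2$ appear in the work of Reiher et al. (2025) on subgraphs without long ascending paths. Part (b) needs a version of their extremal graphs in which the degree does not grow with the path length.

## 5 RANDOM GRAPHS

So far the initial partition was prescribed, whereas an unsupervised method may choose any partition. For sparse random graphs we obtain a lower bound against all such choices.

In the *feedback ensemble*, each ordered pair of distinct nodes is an edge independently with probability $c/p$. In the *acyclic ensemble*, only pairs $r<v$ are eligible. Give each edge the weight

$$a_{rv}=\frac1{2\max\{\mathrm{outdeg}(r),\mathrm{indeg}(v)\}},$$

which makes the model $2$-stable.

**Theorem 7.** *Fix $c>0$ and $B\ge1$.*

*(a) Consider the acyclic ensemble, or the feedback ensemble with $c<1$. For all $\alpha,\varepsilon>0$ and all $q$ there is $k$, independent of $p$, such that the following holds with probability at least $1-\varepsilon$. For every $B$-balanced $t$, every partition with at most $q$ clusters has a refinement with at most $k$ clusters and $\mathrm{RAE}\le\alpha$.*

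*(b) Consider the feedback ensemble with $c>1$. There are $\alpha,\gamma>0$ such that the following holds with probability tending to one. Every partition that attains $\mathrm{RAE}<\alpha$ for some positive $B$-balanced $t$ has either more than $\gamma p$ clusters or a cluster with more than $\gamma p$ nodes.*

Starting (a) from many equal clusters gives accurate abstractions of bounded size in which every cluster is a small fraction of the system. Part (b) rules these out above mean out-degree one. For these models and weights, replacing One-Child by a weaker condition cannot prevent a giant cluster in a small, accurate abstraction.

## 6 DISCUSSION

We have shown that pruning is, asymptotically, an optimal way to repair a typical partition by splitting. Each further descendant that the high-level model tracks costs a factor of order $q$ in its size. Theorem 7 also shows that sparse random acyclic graphs can be a misleading benchmark for systems with feedback.

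The results have three limitations. The constants are large, so the theorems describe scaling and give no useful numerical bounds for small input-output tables. The aggregation weights must be balanced on a common scale. Finally, with independent shocks both error measures are insensitive to diffuse effects: if $\|A\|_F^2=o(p)$, every step of the staircase tends to zero. Correlated shocks, signed low-level weights, and budgets between $p/\ln p$ and $p$ in Theorem 3 remain open.

**AI use statement.** This paper was produced by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A MATHEMATICAL PROOFS

### A.1 Preliminaries

Let $W=\mathrm{diag}(t)$, so that $\|W\|_F^2=\|T\|_F^2=\|t\|^2\ge p$. We use five facts.

**(P1) Domination.** If $|Z|\le E$, then $\|Z\|\le K$ and $\sum_r(\sum_v|Z_{rv}|)^2\le\|E\mathbf 1\|^2\le K^2p$. In particular, each row and column of $A$ has norm at most $K$, $\sum_{r,v}a_{rv}\le Kp$, and $\delta_1\le K^2$.

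**(P2) Heavy edges.** Call an edge *heavy* if $a_{rv}\ge\eta$. By (P1), each node has at most $K^2/\eta^2$ heavy out-edges, and all non-heavy edges together cost at most $\eta B^2K$. The edges incident to any one node cost at most $2B^2K^2/p$.

**(P3) Overlap.** Overlap cannot increase under refinement. By (P1), its expectation for a random $q$-partition is at most $K^2/q$. If $|Z|\le E$, expanding the squares gives

$$\big|\,\|ZT\|_F^2-\|ZW\|_F^2\,\big|\le B^2\,\mathrm{ov}(\pi)\,p .$$

If $Z\ge0$ and $t>0$, the cross terms are non-negative, so $\|ZT\|_F\ge\|ZW\|_F$.

**(P4) The loss.** Write $A=A_d+A_o$, where $A_d$ contains the edges within clusters, and put $M=A_o(I-A_d)^{-1}$. The diagonal blocks of $M$ vanish, so

$$J(T)\|t\|^2=\min_{N\in\mathbb R^{k\times k}}\|MT-TN\|_F^2 .$$

The Neumann series gives $A_o\le M\le E-I$. The terms with $v=r$ in the overlap give $\|A_d\|_F^2\le K\,\mathrm{ov}(\pi)p$. Since $M-A=(M-I)A_d$ and $|M-I|\le E$,

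$$\|M-A\|_F^2\le K^3\,\mathrm{ov}(\pi)\,p .$$

**(P5) Gaussian norms.** For any matrix $Z$, the variable $Y=\|u^TZ\|$ has $\mathbb EY^2=\|Z\|_F^2$ and $\mathbb EY^4\le3\|Z\|_F^4$. Hölder's inequality $\mathbb EY^2\le(\mathbb EY)^{2/3}(\mathbb EY^4)^{1/3}$ and Jensen's inequality give

$$\|Z\|_F/\sqrt3\le\mathbb EY\le\|Z\|_F .$$

Both $E_{do(V)}$ and its inverse are dominated by $E$ in absolute value. Hence every denominator in RAE lies between $\|t\|/(\sqrt3K)$ and $K\|t\|$.

### A.2 Proof of Lemma 1

*Proof.* Let $0\le Z\le E$, let $S$ vanish outside the positions $(r,\bar r)$, and let $N$ be any $k\times k$ matrix. For each $i$, choose a unit vector $n_i$ of which row $i$ of $N$ is a multiple. Set

$$\Lambda(i)=\{i\}\cup\{j:|n_{ij}|\ge L^{-1/2}\}.$$

This set has at most $L+1$ elements.

Take $r\in\pi(i)$ and let $y$ be row $r$ of $ZT$. Write $y=y'+y''$, with $y'$ supported on $\Lambda(i)$ and $y''$ on its complement. Then $|\langle y,n_i\rangle|\le\|y'\|+L^{-1/2}\|y\|_1$. Row $r$ of $SN$ is a multiple of $n_i$, so its squared distance from $y$ is at least

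$$\|y\|^2-\langle y,n_i\rangle^2\ \ge\ \|y''\|^2-3L^{-1/2}\|y\|_1^2 .$$

Let $Z''$ keep only the unlisted entries of $Z$, so that $y''$ is row $r$ of $Z''T$. Summing over $r$ and using (P1) and (P3) gives

$$\|Z''W\|_F^2\le\|ZT-SN\|_F^2+3B^2K^2p/\sqrt L+B^2\,\mathrm{ov}(\pi)\,p,\tag{1}$$

and the last term is unnecessary when $t>0$. If $Z\ge A_o$, the left side is at least $\|t\|^2$ times the cost of the unlisted edges.

For $J$, apply (1) with $Z=M$, $S=T$ and the minimizer $N$ from (P4).

For RAE, take any high-level model and apply (1) with $Z=E$ and $N=\tilde E$. Then $ZT-SN=\Gamma_\emptyset$. By (P5), $\|\Gamma_\emptyset\|_F^2/\|t\|^2$ is at most $3K^2$ times the square of that model's error. There are finitely many list systems, so the bound passes to the infimum. □

### A.3 Proof of Lemma 2

*Proof.* Let $k$ be the integer part of the stated bound. We may assume $k\ge1$. Number the clusters of a refinement within $\{1,\dots,k\}$, allowing unused numbers.

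Suppose a refinement and list system violate the conclusion. In the listed subgraph, take a maximal family of node-disjoint trees, each with exactly $D+1$ nodes and directed away from its root. By maximality, removing their nodes leaves no node with more than $D$ descendants. So the family has $n$ trees covering $m=n(D+1)>\theta p$ nodes.

Record the following data.

| Item | Number of choices |
|---|---|
| The edges of the trees | at most $2^{\Delta p}$ |
| The lists | at most $(k+1)^{Lk}\le e^{2Lp}$ |
| The original label of each cluster | at most $q^k\le e^p$ |
| The cluster of each root | at most $k^n\le(q/C)^m$ |
| For each other tree node, the position of its cluster in the list of its parent's cluster | at most $L^p$ |

Here we used $k\ln p\le p$, $k+1\le p^2$ and $q\le p$. A record determines the clusters of $m$ specified nodes by working outwards from the roots, and hence determines their original labels. The random partition agrees with a fixed record with probability $q^{-m}$. The failure probability is therefore at most

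$$\big(2^\Delta e^{2L+1}L\,C^{-\theta}\big)^p,$$

which is at most $\theta$ for large enough $C$. □

### A.4 Proof of Theorem 3

*Proof.* Part (a) is Proposition 5, proved independently in A.6, applied to a subgraph attaining $\delta_D$.

For (b), choose $\eta$, $L$ and $\theta$ so that each of $\eta B^2K$, $3B^2K^2/\sqrt L$ and $2\theta B^2K^2$ is at most $\varepsilon/4$. Apply Lemma 2 to the graph of heavy edges, with lists of size $L+1$. Enlarge its constant so that $C\ge8B^2K^2/\varepsilon^2$.

By (P3) and Markov's inequality, the random partition $\pi_0$ has $B^2\mathrm{ov}(\pi_0)\le\varepsilon/4$ with probability at least $1-\varepsilon/2$. With probability at least $1-\varepsilon$, this bound and the conclusion of Lemma 2 both hold. Neither event depends on $t$.

Now take any refinement of the permitted size, any balanced $t$, and the lists from Lemma 1. Delete three sets of edges:

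- the unlisted edges, at cost at most $\mathrm{err}+\varepsilon/2$;
- the non-heavy edges, at cost at most $\varepsilon/4$;
- the edges incident to the nodes removed in Lemma 2, at cost at most $\varepsilon/4$.

Every node is left with at most $D$ descendants. Hence $\delta_D\le\mathrm{err}+\varepsilon$ for both meanings of $\mathrm{err}$. Both parts remain true when $C$ is increased, so one constant serves for both. □

### A.5 Proof of Corollary 4

*Proof.* Let $\Delta\ge1$ bound the degrees.

Assume (i). Deleting $\theta p$ edges costs at most $\theta B^2K^2$. If no path on $\ell$ nodes remains, each node has at most $D=\sum_{i<\ell}\Delta^i$ descendants. Theorem 3(a), with $\theta$ and $\varepsilon$ small, gives (ii).

Assume (ii) and fix $\theta\in(0,1)$. Give every edge weight $1/(2\Delta)$ and take $t=\mathbf 1$, so that $K=2$ and $B=1$. Put $\varepsilon=\theta/(8\Delta^2)$, let $C$ be as in Theorem 3, and set $q=\lceil2C\rceil$ and $\alpha=\sqrt{\varepsilon/12}$. Take $k$ from (ii) and $D\ge1$ with $2^{D+1}\ge k$.

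If $p\ge q$ and $p/\ln p\ge k$, Theorem 3(b) gives

$$\delta_D\le12\alpha^2+\varepsilon=\theta/(4\Delta^2).$$

Each edge costs $1/(4\Delta^2p)$, so deleting at most $\theta p$ edges destroys all paths on $D+1$ nodes. The remaining members of the family have bounded size, and we take $\ell$ larger than both that size and $D$. □

### A.6 Proof of Proposition 5

*Proof.* **Size.** Consider the graph of non-zero $b_{rv}$, which is a subgraph of $H$. Label its edges by $b_{rv}$ and its nodes by their clusters after step 1. The *type* of $r$ is the isomorphism class of the labelled graph induced on its descendants, rooted at $r$.

An isomorphism between two such graphs matches children of the roots that have equal types and equal edge labels. So nodes of equal type have equal $b$-sums into every union of types. By induction, step 3 never separates them, and it suffices to count types.

Since $|b_{rv}|\le Ba_{rv}$, each node has at most $\Delta=\lfloor(BK/\eta)^2\rfloor$ out-edges, and an edge has at most $2BK/\eta$ possible labels. The number of types is therefore at most

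$$D\Big(q\lceil1/\eta\rceil\,(1+2DBK/\eta)^\Delta\Big)^D\le(2D)^{CD}q^D,$$

where $C$ depends only on $K$, $B$ and $\eta$.

**An exactly abstracted model.** Put $a'_{rv}=b_{rv}t_r/t_v$. Then $0\le A'\le A$, and steps 3 and 4 give $A'T=T\tilde A$. On an edge of $H$, $|(a_{rv}-a'_{rv})t_v|\le B\min\{\eta,a_{rv}\}$. By (P1),

$$x:=\frac{\|(A-A')W\|_F^2}{\|t\|^2}\le\min\{K^2,\ \delta+\eta B^2K\}.$$

Fix $\Theta$ and write $F=F_{\pi(\Theta)}$. Since $FT=T\tilde F_\Theta$,

$$\big(I-A'(I-F)\big)T=T\big(I-\tilde A(I-\tilde F_\Theta)\big).$$

The left side has full column rank, so $\tilde E_{do(\Theta)}$ exists. Write $E_{do}$ and $E'_{do}$ for the total effect matrices of $A$ and $A'$ under this intervention. Then $E'_{do}T=T\tilde E_{do(\Theta)}$, and so $\Gamma_\Theta=(E_{do}-E'_{do})T$.

**Errors.** With probability at least $1/2$, step 1 ensures $\mathrm{ov}(\pi)\le2K^2\eta$. We have $0\le E_{do}-E'_{do}\le E$ and

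$$(E_{do}-E'_{do})W=E_{do}\,\big[(A-A')W\big]\,W^{-1}(I-F)E'_{do}W .$$

This matrix has squared Frobenius norm at most $B^2K^4x\|t\|^2$. By (P3) and (P5),

$$\mathrm{RAE}^2\le3B^2K^6\big(x+\mathrm{ov}(\pi)\big).$$

Taking $N=\tilde A$ in (P4) gives $J\|t\|^2\le\|(M-A')T\|_F^2$. Since $|M-A'|\le E$, (P3) and (P4) give

$$J\le\Big(\sqrt x+B\sqrt{K^3\,\mathrm{ov}(\pi)}\Big)^2+B^2\,\mathrm{ov}(\pi).$$

Both claims follow when $\eta$ is small enough in terms of $K$, $B$ and $\varepsilon$. □

### A.7 Proof of Theorem 6

*Proof of (a).* Run Random Levels with threshold $\eta$. Each heavy edge is kept with probability $(1-1/m)/2$, so the expected cost of the deleted edges is at most

$$\delta_1/2+K^2/(2m)+\eta B^2K .$$

Choose $m$ and $\eta$ so that the last two terms sum to at most $\varepsilon/2$. Kept paths have at most $m$ nodes, so every node has at most $D=\sum_{i<m}\lceil K^2/\eta^2\rceil^i$ descendants. This $D$ depends only on $K$, $B$ and $\varepsilon$. Apply Theorem 3(a) with $\varepsilon/2$. □

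For (b), we sample sparsely from the dyadic construction used by Arman et al. (2022) and Reiher et al. (2025). The entropy argument across scales is in the spirit of Csóka & Grabowski (2022).

*Proof of (b).* Put $\sigma=\theta/4$ and $p=2^n$, with $n$ large. Identify the nodes with $\{0,1\}^n$ in lexicographic order. Define a distribution $\nu$ on pairs $r<v$ as follows. Choose $\ell\in\{1,\dots,n\}$ and then $z\in\{0,1\}^{\ell-1}$ uniformly. Independently, choose $r$ uniformly among strings beginning with $z0$, and $v$ among those beginning with $z1$.

**No level function ascends much more than half the time.** Let $h$ map the nodes to $\{1,\dots,n\}$, and call a pair *ascending* if $h(r)<h(v)$. Given $(\ell,z)$, let $\tau_{\ell,z}$ be the total variation distance between the laws of $h(r)$ and $h(v)$. By independence, the pair ascends with conditional probability at most $1/2+\tau_{\ell,z}$.

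For a uniform string $Y$, Pinsker's inequality bounds the mutual information by

$$I\big(Y_\ell;h(Y)\mid Y_{<\ell}=z\big)\ge\tau_{\ell,z}^2/2 .$$

Averaged over $z$ and summed over $\ell$, the left side is the entropy of $h(Y)$, which is at most $\ln n$. Hence

$$\nu(\text{ascending})\le\tfrac12+\sqrt{2\ln n/n}\le\tfrac12+\sigma .$$

**Sampling.** Draw $gp$ independent pairs from $\nu$, where $g\ge2$ is a large integer. The sets $\{(r,v):h(v)-h(r)>0\}$ are positivity sets of a space of functions of dimension at most $p$, so they have VC dimension at most $p$. By Vapnik & Chervonenkis (1971), the probability that some such set has empirical frequency more than $\sigma$ away from its probability is at most

$$4(2eg)^pe^{-\sigma^2gp/8}.$$

Fix $g=g(\sigma)$ so that this tends to zero.

Discard every sample that is repeated or shares an endpoint with at least $d$ other samples. Each pair has $\nu$-probability at most $2/(np)$, and each node is an endpoint of a sample with probability $2/p$. The expected fraction discarded is thus at most $2g/n+4g/d$. For $d=\lceil16g/\sigma\rceil$ and large $n$, this is at most $\sigma/2$.

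So there is an outcome in which at most a fraction $\sigma$ is discarded, and no $h$ makes more than a fraction $1/2+2\sigma$ of the samples ascend. The remaining pairs form an acyclic graph with degree at most $d$ and at least $p$ edges. For every $h$, at least a fraction $1/2-3\sigma$ of its edges do not ascend.

**Conclusion.** Give each edge weight $1/(2d)$. The model is $2$-stable, and $\delta_1\ge1/(4d^2)$. Suppose every node has at most $n$ descendants in a subgraph $H$. Let $h(v)$ be the number of nodes on a longest path of $H$ ending at $v$. Then $h\le n$ and all edges of $H$ ascend, so $\delta_n\ge(1/2-3\sigma)\delta_1$.

Apply Theorem 3(b) with $\varepsilon=\sigma/(4d^2)$, $q=\lceil2C\rceil$ and $D=n$. Since $(q/C)^{n+1}>p$, it gives a partition whose refinements with at most $p/\ln p$ clusters all have $J\ge(1/2-4\sigma)\delta_1$. □

### A.8 Proof of Theorem 7

*Proof of (a).* Counting paths bounds the expected number of descendants of a node by a constant $\mu$. In the feedback ensemble we may take $\mu=\sum_\ell c^\ell$. In the acyclic ensemble we may take $\mu=e^c\ge\sum_\ell\binom p\ell(c/p)^\ell$.

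With probability at least $1-\varepsilon$, at most a fraction $\mu/(\varepsilon D)$ of the nodes have more than $D$ descendants. Deleting their out-edges gives $\delta_D\le8B^2\mu/(\varepsilon D)$ for all balanced $t$, by (P2). Take $D$ large and apply Theorem 3(a) with a small additive error. □

*Proof of (b).* Let $c_1=(c+1)/2$ and $c_2=(c-1)/2$. Couple the graph so that it contains two independent feedback graphs $G_1$ and $G_2$, with parameters $c_1$ and $c_2$. Throughout, $p$ is large.

**Step 1: long paths survive deletions.** We use the depth-first search argument of Krivelevich & Sudakov (2013). Choose $x\in(0,1/4)$ with $c_1(1-x)(1-3x)>1$, and fix a set $Q$ of at most $xp$ nodes. Run depth-first search in $G_1-Q$, testing pairs from the top of the stack to unvisited nodes one at a time. The tests are independent, and the stack is always a directed path.

Suppose the stack always has fewer than $x^2p$ nodes. When $\lceil xp\rceil$ nodes have been visited, at least $x(1-x)p$ have left the stack and at least $(1-3x)p$ are unvisited. Every pair from the former to the latter has been tested. So the first $\lceil x(1-x)(1-3x)p^2\rceil$ tests contain fewer than $xp$ successes. By the choice of $x$ and Chernoff's bound, this has probability $e^{-\Omega(p)}$.

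Put $\beta=x^2/3$ and $\xi=c_2\beta^2/4$. Outside this unlikely event, select a path $P(Q)$ on $2\lceil\beta p\rceil$ nodes in $G_1-Q$, by a rule depending only on $G_1$ and $Q$. By independence and Chernoff's bound, each half of it spans at least $2\xi p$ edges of $G_2$, except with probability $e^{-\Omega(p)}$.

The implied constants depend only on $c$. We can therefore fix $\theta\in(0,\min\{x,\xi\})$ small enough for a union bound over all $Q$ with $|Q|\le\theta p$. With probability tending to one, both properties hold for all these $Q$.

**Step 2: few edges are unlisted.** An edge of weight below $\eta=1/(2\Delta)$ has a tail of out-degree above $\Delta$ or a head of in-degree above $\Delta$. The out-degrees are independent binomials of bounded mean, and so are the in-degrees. For a large constant $\Delta$, Chebyshev's inequality shows that there are at most $\theta p/4$ such edges, with probability tending to one.

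Assume this and the events of Step 1. Suppose that a partition has at most $\gamma p$ clusters, each of size at most $\gamma p$, and has $\mathrm{RAE}<\alpha$ for positive balanced weights. Every edge of weight at least $\eta$ costs at least $\eta^2/(B^2p)$. By Lemma 1, we can fix $\alpha$ and $L$, independently of $\gamma$, so that some $L$-list system has at most $\theta p/2$ unlisted edges.

**Step 3: separating small and large clusters.** Consider the thresholds $\tau=p^{1/3}(\ln p)^i\le p^{2/3}$ for $i=0,1,\dots$. The intervals $(\tau/\ln p,\tau]$ are disjoint, and their number tends to infinity. For one of them, the clusters with size in the interval contain $o(p)$ nodes in total.

Call a cluster *large* if its size exceeds this $\tau$, and *small* if its size is at most $\tau/\ln p$. The small clusters listed by large clusters contain at most $(p/\tau)L\tau/\ln p=o(p)$ nodes.

Let $Q$ consist of these two sets of $o(p)$ nodes and the tails of the unlisted edges. Then $|Q|\le\theta p$. Every edge of $P(Q)$ is listed, and the path never passes from a large cluster to a small one. Hence one half $P$ of it lies entirely in large clusters or entirely in small clusters. At least $\xi p$ of the $G_2$-edges spanned by $P$ are listed.

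**Step 4: counting.** Condition only on $G_1$. Number the clusters meeting $P$ within $\{1,\dots,k\}$. Record $P$, the lists restricted to those clusters, and the cluster of each node of $P$. Since consecutive nodes form listed pairs, there are at most

$$2^{p+1}(k+1)^{Lk}\,k\,L^p$$

possible records. If each cluster in a record has at most $s$ nodes, the record lists at most $Lsp$ ordered pairs. By Chernoff's bound, $G_2$ contains at least $\xi p$ of them with probability at most $\big(ec_2Ls/(\xi p)\big)^{\xi p}$.

For large clusters, take $k=\lfloor p^{2/3}\rfloor$ and $s=\gamma p$. The union bound is

$$e^{o(p)}(2L)^p\,(ec_2L\gamma/\xi)^{\xi p}.$$

For small clusters, take $k=\lfloor\gamma p\rfloor$ and $s=p^{2/3}$. The union bound is

$$e^{O(p)}\,p^{(L\gamma-\xi/3)p}.$$

Both tend to zero for a small enough constant $\gamma$. So with probability tending to one, no partition as in Step 2 exists. □

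## B EXAMPLES

### B.1 Example 1: A directed ring

Take a directed cycle with all weights equal to $a\in(0,1)$, and let $t=\mathbf 1$. The model is $1/(1-a)$-stable. For $D<p$, every node has at most $D$ descendants exactly when the ring is cut into paths of at most $D$ nodes. Hence

$$\delta_D=a^2\lceil p/D\rceil/p\longrightarrow a^2/D,$$

which gives Table 1. Every step of the staircase is a strict drop.

### B.2 Example 2: Unbalanced weights

Suppose each cluster contains a node with no parents. Give one such node per cluster weight $1$, and give all other nodes weight $\zeta$. At $\zeta=0$ we have $AT=0$, so $E_{do(\pi(\Theta))}T=T$ for all $\Theta$. The high-level model $\tilde A=0$, $S=T$ then has no error.

By continuity, RAE tends to zero as $\zeta\to0$, although no variable is formally marginalized and the high-level graph has no edges. Any model can be put in this form by adding one isolated node per cluster. Some restriction on the weights is therefore necessary for a positive lower bound on RAE.

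## REFERENCES

Anonymous. Causal abstraction of linear systems: Sufficient conditions and methods. Under review at ICLR 2027, 2026.

A. Arman, V. Rödl, and M. Sales. Independent sets in subgraphs of a shift graph. *Electronic Journal of Combinatorics*, 29(1), 2022.

S. Beckers and J. Y. Halpern. Abstracting causal models. In *AAAI*, 2019.

E. Csóka and Ł. Grabowski. On directed analogues of expander and hyperfinite graph sequences. *Combinatorics, Probability and Computing*, 2022. arXiv:2008.08680.

F. Garbe and J. Hladký. A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023, 2024.

M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension reduction via colour refinement. In *ESA*, 2014.

M. Hatanaka. Note on consolidation within a Leontief system. *Econometrica*, 20, 1952.

J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

M. Krivelevich and B. Sudakov. The phase transition in random graphs: A simple proof. *Random Structures & Algorithms*, 43, 2013.

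R. Massidda, S. Magliacane, and D. Bacciu. Learning causal abstractions of linear structural causal models. In *UAI*, 2024.

R. Massidda, D. Bacciu, and S. Magliacane. Learning sufficient extensions of linear causal abstractions. arXiv:2611.37190, 2026.

I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM Journal on Computing*, 42, 2013.

C. Reiher, V. Rödl, M. Sales, and M. Schacht. Relative Turán densities of ordered graphs. arXiv:2501.06853, 2025.

P. K. Rubenstein, S. Weichwald, S. Bongers, J. M. Mooij, D. Janzing, M. Grosse-Wentrup, and B. Schölkopf. Causal consistency of structural equation models. In *UAI*, 2017.

T. Saulus, S. Lacoste-Julien, and D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.

G. Schnitger. On depth-reduction and grates. In *FOCS*, 1983.

H. A. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 29, 1961.

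G. Squillace, M. Tribastone, M. Tschaikowski, and A. Vandin. Efficient network embedding by approximate equitable partitions. arXiv:2409.10160, 2024.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

Y. Zhu, S. H. Garrido Mejia, B. Schölkopf, and M. Besserve. Unsupervised causal abstraction. In *NeurIPS Workshop on Causal Representation Learning*, 2024.
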